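\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.1cm]{geometry}
\usepackage{enumitem,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Ai}{Ai}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bg}{\overline{g}}
\newcommand{\gevp}{\textsc{Gevp}}

\title{Volume of homogeneous sublevel sets in high dimension:\\
Cutoff and Airy profile of the generalized eigenvalue bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The volume of the unit sublevel set of a positive form $g$ of degree $d$ in $n$ variables can be bracketed by two generalized eigenvalues, built from the first $2r$ moments of $g$ on a bounding box. Henrion and Lasserre proved that the bracket closes geometrically when $n$ is fixed. We ask at which order $r$ it starts to carry information when $n$ is large.

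For convex forms the answer is universal. There is a cutoff at $r\sim n\sqrt{\bg}/(2d)$, where $\bg$ is the maximum of $g$ on the box, and this is always at least a constant times $n^{3/2}$. The relative error is exponentially large before the cutoff and exponentially small after it, and we compute both exponents. The transition has relative width $n^{-2/3}$. Inside it, both bounds follow profiles that are given by the Airy function and do not depend on $g$.

Even for balls, no method that relies on homogeneity alone can advance the cutoff by more than a factor $e/2$. Convexity can: two modified pencils, built from the same moments, certify the volume at an order smaller by a factor of about $\sqrt{n/\log n}$.
\end{abstract}

\section{Introduction}

The problem studied here is one of counting moments. Let
\[
K:=\{x\in\R^n:g(x)\le1\}
\]
be the sublevel set of a polynomial, contained in the box $B:=[-1,1]^n$. The integrals $y_k:=2^{-n}\int_Bg^k\,dx$ are explicit, and together they determine $\vol K$. How many of them are needed to certify a first digit of $\vol K$ when $n$ is large?

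\paragraph{Deterministic methods in high dimension}
For convex bodies given by an oracle, deterministic volume approximation is provably hard \cite{BF}. Explicit descriptions escape this obstruction. Recent algorithms treat weakly coupled exponential integrals \cite{Barvinok}, cubes cut by separable convex constraints \cite{Gunluk}, and polytopes up to a factor $C^n$ \cite{Tandon}. They use more of the input than the single sequence $(y_k)$.

\paragraph{Moment-SOS hierarchies}
The hierarchy of \cite{HLS} applies to any compact basic semialgebraic set, and Stokes constraints accelerate it \cite{TLH}. Convergence rates were obtained in \cite{KH,STL}. These are upper bounds on the error, for a fixed set and an order tending to infinity.

\paragraph{Pushforward and Hankel pencils}
Working with the law of $g$ on $B$ makes the hierarchy univariate \cite{JHW}. For homogeneous $g$, Lasserre \cite{L19} reduced the upper bound to a generalized eigenvalue. Henrion and Lasserre \cite{HL} added a lower bound, allowed quasi-homogeneous $g$, and proved a geometric rate for the resulting algorithm \gevp. Related pencils in polynomial optimization have been analysed through orthogonal and needle polynomials \cite{dKL,SL}.

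\paragraph{Weighted polynomials and edge universality}
Our error exponents come from the potential theory of incomplete polynomials \cite{ST}. The critical window involves Slepian's concentration problem in a ball \cite{Slepian}, the Airy kernel \cite{TW}, and the passage from Bessel to Airy kernels \cite{BoF}. Edge universality is known for fixed measures at a hard edge \cite{Lub}, and at a soft edge for varying weights with an analytic or sufficiently smooth potential \cite{DKMVZ,MM}. The weights met here are of neither kind. Their shape changes with $n$, and away from the origin we know little about them besides monotonicity.

\paragraph{Scope of this paper}
In the experiments of \cite[Sec.~7.2]{HL} on Euclidean balls, orders between $70$ and $80$ give six digits for $n=32$, one digit for $n=48$ and nothing for $n=64$. The authors observe that their asymptotic rate is reached only on the scale $r\approx n^{3/2}$, and that their bound does not describe the early orders. We show that this behaviour is a sharp phase transition, common to convex forms, and we describe it exactly.

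\subsection{Quasi-homogeneous polynomials}

Let $g(\lambda^{w_1}x_1,\dots,\lambda^{w_n}x_n)=\lambda^mg(x)$ for $\lambda>0$, with positive integer weights $w_i$, and put
\[
\kappa:=\frac{w_1+\dots+w_n}{m},\qquad \bg:=\max_Bg,\qquad \alpha:=2^{-n}\vol K .
\]

\begin{assumption}[Positivity and bounding box]\label{ass:pos}
The polynomial $g$ has degree at most $d$, it is positive away from the origin, $K\subset B$, and $\bg>1$.
\end{assumption}

This assumption is in force throughout. It implies that $g$ contains each monomial $x_i^{m/w_i}$, with an even exponent, so that $n/d\le\kappa\le n/2$. For a form of degree $d$ we have $\kappa=n/d$.

Asymptotic statements refer to an arbitrary sequence of such polynomials, with $d$ fixed and $n\to\infty$. The constants $C$ and those implied in $O(\cdot)$ do not depend on $n$.

\paragraph{Running example}
For the Euclidean ball, $g=x_1^2+\dots+x_n^2$, we have $\kappa=n/2$ and $\bg=n$.

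\subsection{Background: the \gevp\ bracket and its known rate}

Let $\nu$ be the law of $g$ under the uniform probability on $B$, so that $\nu$ has moments $y_k$. Let $\nu_w$ be the measure $\kappa t^{\kappa-1}dt$ on $[0,1]$. Write $M_r(\cdot)$ for the Hankel moment matrix of size $r+1$, and let $h(t):=(t-1)(\bg-t)$. The bounds $v_r^-\le\vol K\le v_r^+$ of \cite{HL} are
\[
v_r^+:=2^n\lambda_{\min}\bigl(M_r(\nu),M_r(\nu_w)\bigr),\qquad
v_r^-:=-2^n\lambda_{\min}\bigl(M_{r-1}(h\nu),-M_{r-1}(h\nu_w)\bigr).
\]
We study their relative errors $e_r^\pm:=|v_r^\pm/\vol K-1|$. Put $h^+:=1$, $h^-:=|h|/\bg$, $r^+:=r$ and $r^-:=r-1$. Since $\nu=\alpha\nu_w$ on $[0,1]$, the Rayleigh principle gives, as in \cite[Sec.~4.4]{HL},
\begin{equation}\label{eq:ray}
e_r^\pm=\min_{0\ne p\in\R[t],\ \deg p\le r^\pm}\ \frac{\int_1^{\bg}p^2h^\pm\,d\nu}{\int_0^1p^2h^\pm\,d\nu}.
\end{equation}
The rate proved there is $v_r^+-v_r^-\le C'r^\kappa\gamma^{-2r}$, with $\gamma=(\sqrt{\bg}+1)/(\sqrt{\bg}-1)$ and a constant $C'$ that depends on $n$.

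\subsection{Contribution}

Define the reduced order and the error exponent by
\begin{equation}\label{eq:Phi}
\tau_r:=\frac{2r+\kappa}{\kappa\sqrt{\bg}},\qquad
\Phi(\tau):=\begin{cases}
2\arccosh(1/\tau)-2\sqrt{1-\tau^2},&0<\tau\le1,\\[2pt]
2\arccosh\sqrt\tau-2\sqrt{\tau(\tau-1)},&\tau\ge1.
\end{cases}
\end{equation}
The function $\Phi$ is decreasing and vanishes at $\tau=1$. For convex forms with $\log\bg\le\sqrt n$ we prove the following.

\begin{enumerate}[leftmargin=*,itemsep=0.5em]
\item \textbf{A cutoff with exact exponents.} If $\tau_r\to\tau>0$, then $e_r^\pm=\exp(\kappa\Phi(\tau)+o(n))$ (Theorem~\ref{thm:cutoff}). The bracket therefore becomes informative at $r\sim\kappa\sqrt{\bg}/2\ge2^{-d/2}n^{3/2}/d$. Beyond the cutoff, an explicit bound with the same exponent holds for every quasi-homogeneous $g$, convex or not (Theorem~\ref{thm:upper}).

\item \textbf{A universal profile.} In a window of width $\kappa^{1/3}\sqrt{\bg}$ around an explicit order $r_*$, both ratios $v_r^\pm/\vol K$ have limits that do not depend on $g$ (Theorem~\ref{thm:airy}). The ratio $\vol K/v_r^+$ tends to the largest eigenvalue of the Airy kernel on a half-line. The lower bound turns positive at the first zero of the Airy function.

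\item \textbf{A barrier, and a bracket that passes it.} For $\ell^d$ balls, the moments and homogeneity alone cannot certify the volume before $\tau=2/e$ (Proposition~\ref{prop:barrier}). Using convexity, two other pencils reach relative accuracy $O(\varepsilon)$ at order $O(\sqrt{n\bg\log(n/\varepsilon)})$ (Theorem~\ref{thm:new}). For balls and fixed $\varepsilon$, this replaces $n^{3/2}$ by $n\sqrt{\log n}$.
\end{enumerate}

\section{Exit-level representation of the pushforward}

The analysis of \cite{HL} uses the power law satisfied by $\nu$ on $[0,1]$. We show that on all of $[0,\bg]$ the density of $\nu$ is this power times a decreasing factor. For convex forms the factor stays close to $1$ far beyond $t=1$, and this is the source of universality.

\subsection{The density on the whole interval}

Let $N(x):=\max_i|x_i|^{m/w_i}$, so that $B=\{N\le1\}$. The \emph{exit level} $S(x):=g(x)/N(x)$ is invariant under the weighted dilations. It is the value of $g$ at the point where the orbit of $x$ leaves $B$, so $1\le S\le\bg$. Put
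\[
F(t):=\frac{\vol\{x\in K:S(x)\ge t\}}{\vol K}.
\]
This function is non-increasing and equals $1$ on $[0,1]$.

\begin{lemma}[Density]\label{lem:density}
On $[0,\bg]$ we have $d\nu(t)=\alpha\kappa\,t^{\kappa-1}F(t)\,dt$.
\end{lemma}

\begin{proof}
By scaling, $\vol\{g\le t,\,S\in E\}=t^\kappa\vol\{g\le1,\,S\in E\}$ for every Borel set $E$. The image of Lebesgue measure under $(g,S)$ is thus the product of $\kappa t^{\kappa-1}dt$ and of the image under $S$ of Lebesgue measure on $K$. It remains to note that $B=\{g\le S\}$, up to the origin.
\end{proof}

\begin{lemma}[Decay of $F$]\label{lem:decay}
For $1\le t<\bg$,
\[
-\log F(t)\le\kappa\log(4t)+n\log\frac{2d^2}{1-t/\bg}.
\]
\end{lemma}

\begin{proof}
Since $\nu([t,4t])\le\alpha(4t)^\kappa F(t)$, it suffices to prove that $\nu([t,4t])\ge\alpha\,(1-t/\bg)^n(2d^2)^{-n}$. Decompose $B$ into segments issued from a maximizer of $g$. Each is parametrized by $\rho\in[0,1]$ and carries the measure $n\rho^{n-1}d\rho$. On a segment, $g$ is a polynomial $\phi(\rho)$ with values in $[0,\bg]$ and $\phi(0)=\bg$. Markov's inequality gives $|\phi'|\le d^2\bg$.

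If $4t\ge\bg$, then $\phi\in[t,4t]$ for $\rho\le(1-t/\bg)/d^2$, which is enough.

If $4t<\bg$, each component $I$ of $\{\phi\le2t\}$ lies in $[1/(2d^2),1]$, and $\phi=2t$ at its left endpoint. By Markov's inequality on $I$, we have $\phi\ge t$ on a subinterval of length $|I|/(2d^2)$. Hence $\nu([t,2t])\ge(2d^2)^{-n}\nu([0,2t])\ge(2d^2)^{-n}\alpha$.
\end{proof}

\subsection{Every box around a convex form is loose}

The next result is a case of the concentration of measure in uniformly convex bodies \cite{GM}. We use the Brunn--Minkowski argument of \cite{ABV}.

\begin{proposition}[Exit level of a convex form]\label{prop:convex}
If $g$ is a convex form of degree $d$, then $\bg\ge2^{2-d}n$, and
\[
1-F(t)\le2n\exp\bigl(-2^{2-d}\kappa/t\bigr)\qquad\text{for }t\ge2 .
\]
\end{proposition}

\begin{proof}
The function $g(z+\lambda v)+g(z-\lambda v)-2g(z)$ vanishes at $\lambda=0$ and is non-decreasing on $[0,1]$. It is a polynomial of degree $d/2$ in $\lambda^2$, with leading coefficient $2g(v)$. By Chebyshev's theorem, a monic polynomial of degree $d/2$ has oscillation at least $2^{2-d}$ on $[0,1]$. Hence
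\begin{equation}\label{eq:uc}
\tfrac12\bigl(g(z+v)+g(z-v)\bigr)\ge g(z)+2^{2-d}g(v).
\end{equation}
Since $K\subset B$, we have $g(v)\ge\max_i|v_i|^d$. Applying \eqref{eq:uc} to the coordinate vectors in turn shows that the mean of $g$ over the vertices of $B$ is at least $2^{2-d}n$.

Let $E_i:=\{x\in K:x_i\ge(g(x)/t)^{1/d}\}$. If $x\in E_i$ and $x'\in-E_i$ lie on $\partial K$, then \eqref{eq:uc} gives $g((x+x')/2)\le1-2^{2-d}/t$. Since $t\ge2$, the same bound holds at $0$, $x/2$ and $x'/2$, hence on the parallelogram with these four vertices. It therefore holds on $(E_i-E_i)/2$. The Brunn--Minkowski inequality gives $\vol E_i\le(1-2^{2-d}/t)^\kappa\vol K$. Finally, the $2n$ sets $\pm E_i$ cover $K\cap\{S<t\}$.
\end{proof}

Sections~\ref{sec:cutoff} and~\ref{sec:airy} use convexity only through the following property.

\begin{assumption}[Loose box]\label{ass:loose}
For large $n$, $F(n^{0.98})\ge1-1/n$ and $\log\bg\le\sqrt n$.
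\end{assumption}

The first condition holds for all convex forms by Proposition~\ref{prop:convex}. It also holds for any $g$ that is at least $n^{0.98}$ on $\partial B$. It implies $\bg\ge n^{0.98}$.

\section{Cutoff of the \gevp\ bracket}\label{sec:cutoff}

We bound the quotient \eqref{eq:ray} from both sides by the same weighted Green function. The upper bound comes from a test polynomial, and the lower bound from Jensen's inequality.

\subsection{A weighted Green function}

Let $1\le A<\bg$. Let $G(\cdot)$ and $G(\cdot,0)$ be the Green functions of the complement of $[A,\bg]$ with poles at $\infty$ and $0$. Let $\omega_\infty$ be the arcsine law of $[A,\bg]$. The harmonic measure at a real point $t<A$ is
\[
d\omega_t(s)=\frac{\sqrt{(A-t)(\bg-t)}}{s-t}\,d\omega_\infty(s).
\]
We use the standard identities \cite[Ch.~II]{ST}
\begin{equation}\label{eq:pot}
\begin{gathered}
\int\log|t-s|\,d\omega_\infty(s)=G(t)+\text{const},\qquad
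\int\log|t-s|\,d\omega_0(s)=\log|t|+G(t,0)+\text{const},\\
\int\log s\,d\omega_t(s)=\log t+G(t,0)-G(t)\qquad(0<t<A).
\end{gathered}
\end{equation}
The function $u_A:=(2r+\kappa)G-\kappa G(\cdot,0)$ vanishes on $[A,\bg]$. For $0<t<A$ it is given by
\begin{equation}\label{eq:uA}
\frac{u_A(t)}{2\kappa}=\tau_r\sqrt A\,\frac{\artanh(\varrho q)}{\varrho}-\artanh q,
\qquad\varrho:=\sqrt{\frac A{\bg}},\quad q:=\sqrt{\frac{1-t/A}{1-t/\bg}}.
\end{equation}
If $A$ is bounded, $\bg\to\infty$ and $\tau_r\to\tau$, then, uniformly for $0<t\le1$,
\begin{equation}\label{eq:ulim}
\frac{u_A(t)}\kappa=\log t+2\tau\sqrt{A-t}-2\log\bigl(\sqrt A+\sqrt{A-t}\bigr)+o(1).
\end{equation}
The link with \eqref{eq:Phi} is given by two elementary identities:
\begin{equation}\label{eq:Phivar}
-\Phi(\tau)=\max_{0\le q<1}2(\tau q-\artanh q)\quad(\tau\ge1),\qquad
-\Phi(\tau)=2(q-\artanh q)\big|_{q=\sqrt{1-\tau^2}}\quad(\tau\le1).
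\end{equation}

\subsection{An explicit bound in every dimension}

\begin{lemma}[Test polynomial]\label{lem:test}
Let $r\ge1$, $A:=\max(1,\tau_r^{-2})$ and $\bg\ge2A$. Put $\Pi:=55\,\kappa(\kappa+1)\,\bg\,(2r+\kappa)^4$. There is a polynomial $p$ of degree $r-1$ such that, for every $t_0\in(0,1]$,
\[
\int_1^{\bg}t^\kappa p^2\,dt\ \le\ \Pi\,e^{-u_A(t_0)}\int_0^1(1-t)\,t^{\kappa-1}p^2\,dt .
\]
Consequently $e_r^\pm\le\Pi\,e^{-u_A(t_0)}$.
\end{lemma}

\begin{proof}
Let $k:=r+\kappa/2$. The measure $\sigma:=k\omega_\infty-\frac\kappa2\omega_0$ has mass $r$, and it is positive because $\tau_r\sqrt A\ge1$. By \eqref{eq:pot}, its potential $V(t):=\int\log|t-s|\,d\sigma(s)$ satisfies $t^\kappa e^{2V(t)}=C_0e^{u_A(t)}$ for some $C_0>0$. Moreover $u_A\le0$ on $[1,\bg]$. Indeed, if $A>1$ then $\tau_r\sqrt A=1$, and $\artanh(\varrho q)\le\varrho\artanh q$ in \eqref{eq:uA}.

Cut $[A,\bg]$ into consecutive intervals $I_1,\dots,I_r$ of unit mass, at points $t_1<\dots<t_{r-1}$. Let $p(t):=\prod_j(t-t_j)$.

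\emph{Numerator.} Let $t\in I_l$, or let $t\le A$ and $l=1$. Compare $|t-t_j|$ with $|t-s|$, where $s\in I_j$ if $j<l$ and $s\in I_{j+1}$ if $j\ge l$. This gives
\[
\log|p(t)|\le V(t)-\int_{I_l}\log|t-s|\,d\sigma(s).
\]
We have $\sigma([t-\rho,t+\rho])\le\sqrt{\rho/\rho_0}$ with $\rho_0:=(\bg-A)/(2k^2)$. The last integral is therefore at least $\log\rho_0-2$. Hence $t^\kappa p^2\le C_0e^4\rho_0^{-2}$ on $[1,\bg]$.

\emph{Denominator.} Comparing $t_j$ with the points of $I_j$ gives $\log|p(t_0)|\ge V(t_0)-\log\bg$. Since $|p|$ is non-increasing on $[0,1]$,
\[
\int_0^1(1-t)t^{\kappa-1}p^2\,dt\ge p(t_0)^2\int_0^{t_0}\Bigl(1-\frac t{t_0}\Bigr)t^{\kappa-1}dt\ge\frac{C_0e^{u_A(t_0)}}{\kappa(\kappa+1)\,\bg^2}.
\]
The first claim follows from $\bg/\rho_0\le(2k)^2$ and $e^4<55$. The second follows from \eqref{eq:ray} and Lemma~\ref{lem:density}, since $F\le1$ and $\bg-t$ is decreasing.
\end{proof}

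\begin{theorem}[Explicit relative error]\label{thm:upper}
For every quasi-homogeneous $g$ with $\bg\ge2$, and every order such that $\tau_r\ge1$,
\[
e_r^\pm\le55\,\kappa(\kappa+1)\,\bg\,(2r+\kappa)^4\,e^{\kappa\Phi(\tau_r)}.
\]
\end{theorem}

\begin{proof}
Here $A=1$, and $q$ ranges over $[0,1)$ as $t_0$ ranges over $(0,1]$. Since $\artanh(\varrho q)\ge\varrho q$, formulas \eqref{eq:uA} and \eqref{eq:Phivar} give $\max u_1\ge-\kappa\Phi(\tau_r)$.
\end{proof}

\subsection{The matching lower bound}

\begin{lemma}[Growth towards the origin]\label{lem:growth}
Fix $A>1$. Under Assumption~\ref{ass:loose}, every polynomial $p$ of degree at most $r$ satisfies
\[
t^\kappa p(t)^2\le e^{u_A(t)+o(n)}\int_A^{\bg}p(s)^2s^{\kappa-1}(1-s/\bg)F(s)\,ds,\qquad0<t\le1,
\]
where $o(n)$ is uniform in $r$, $p$ and $t$.
\end{lemma}

\begin{proof}
Let $W(s):=s^\kappa F(s)(s-A)^{1/2}(1-s/\bg)^{3/2}$. The maximum principle and Jensen's inequality give
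\[
\log p(t)^2\le2rG(t)+\int\log p^2\,d\omega_t\le2rG(t)+\log\int p^2W\,d\omega_t-\int\log W\,d\omega_t .
\]
The density of $\omega_t$ is at most $C_As^{-1}(s-A)^{-1/2}(1-s/\bg)^{-1/2}$. Thus $\int p^2W\,d\omega_t$ is at most $C_A$ times the integral in the statement.

Now expand $-\int\log W\,d\omega_t$. By \eqref{eq:pot}, the factor $s^\kappa$ combines with $2rG(t)$ to give $u_A(t)-\kappa\log t$. The last two factors of $W$ contribute at most a constant. By Assumption~\ref{ass:loose} and Lemma~\ref{lem:decay}, the factor $F$ contributes at most
\[
\frac2n+C_A\,n\int_{n^{0.98}}^{\bg}\frac{\log s-\log(1-s/\bg)}{s^{3/2}\sqrt{1-s/\bg}}\,ds=O(n^{0.51}\log n).\qedhere
\]
\end{proof}

\begin{theorem}[Cutoff]\label{thm:cutoff}
Under Assumption~\ref{ass:loose}, if $2r/(\kappa\sqrt{\bg})\to\tau\in(0,\infty)$, then
\[
\lim_{n\to\infty}\frac1\kappa\log e_r^+=\lim_{n\to\infty}\frac1\kappa\log e_r^-=\Phi(\tau).
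\]
\end{theorem}

\begin{proof}
Since $\bg\to\infty$, we have $\tau_r\to\tau$. Also $\log\Pi=o(n)$.

\emph{Upper bound.} When $\tau_r\ge1$, use Theorem~\ref{thm:upper}. When $\tau_r<1$, use Lemma~\ref{lem:test} with $t_0=1$. In that case $u_A(1)/\kappa\to-\Phi(\tau)$ by \eqref{eq:uA} and \eqref{eq:Phivar}.

\emph{Lower bound.} Fix $A>1$. We have $h^\pm\le1$ on $[0,1]$, and $h^\pm(s)\ge\min(1,A-1)(1-s/\bg)$ on $[A,\bg]$. Insert Lemma~\ref{lem:growth} and \eqref{eq:ulim} in \eqref{eq:ray}. In the variable $q=\sqrt{1-t/A}$ this gives
\[
\liminf\frac1\kappa\log e_r^\pm\ge-\max_{\sqrt{1-1/A}\,\le\,q<1}2\bigl(\tau\sqrt A\,q-\artanh q\bigr).
\]
If $\tau<1$, take $A=\tau^{-2}$. The maximum is then at the left endpoint, and the right-hand side equals $\Phi(\tau)$. If $\tau\ge1$, the right-hand side is at least $\Phi(\tau\sqrt A)$, and we let $A\downarrow1$.
\end{proof}

\paragraph{Running example}
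For the Euclidean ball the cutoff is at $r\sim n^{3/2}/4$. The table adds the reduced order to the last five runs reported in \cite[Sec.~7.2]{HL}. The certificate is lost where $\tau_r$ falls below $1$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$(n,r)$&$(24,50)$&$(32,70)$&$(40,80)$&$(48,80)$&$(64,75)$\\
\midrule
relative width in \cite{HL}&$7.1\cdot10^{-7}$&$6.1\cdot10^{-7}$&$7.7\cdot10^{-5}$&$8.1\cdot10^{-2}$&$2.3\cdot10^{4}$\\
$\tau_r$&$1.91$&$1.72$&$1.42$&$1.11$&$0.71$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{A barrier for methods based on homogeneity}

The validity of \gevp\ does not depend on $g$ being a polynomial. Any method with this feature needs nearly as many moments.

\begin{proposition}[Barrier]\label{prop:barrier}
Let $g=x_1^d+\dots+x_n^d$ with $d$ even, and let $\tau_r\to\tau\in(0,2/e)$. There is a Borel function $\tilde g$, positively homogeneous of degree $d$, with $1\le\tilde g\le\bg$ on $\partial B$, which has the same moments $y_0,\dots,y_{2r}$ as $g$ and satisfies
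\[
\vol\{\tilde g\le1\}\ge\Bigl(\frac2{e\tau}-o(1)\Bigr)^{2\kappa}\vol K .
\]
\end{proposition}

\begin{proof}
For $x$ uniform on $B$, the variable $N(x)$ is independent of the direction of $x$. The law of $S(x)-1$ is the pushforward $\nu'$ of the same problem in dimension $n-1$, whose normalized volume $\alpha'$ is at least $\alpha$.

The Gauss--Radau rule for $\nu'$ with $r+1$ nodes, one of them at $0$, is a probability measure on $[0,n-1]$. It has the same moments as $\nu'$ up to degree $2r$, and its weight at $0$ is
\[
\pi_0=\min\Bigl\{\int p^2\,d\nu':\deg p\le r,\ p(0)=1\Bigr\}.
\]
Choose a function $\tilde S$ of the direction such that $\tilde S-1$ has this law, and put $\tilde g:=N\tilde S$. The moments of $\tilde g$ and $g$ agree by independence, and $\vol\{\tilde g\le1\}\ge2^n\pi_0$. Finally, apply Lemma~\ref{lem:growth} and \eqref{eq:ulim} to $\nu'$, with $A=\tau^{-2}$ and $t\to0$. This gives $\pi_0\ge\alpha'(2/(e\tau))^{2\kappa}e^{-o(n)}$.
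\end{proof}

\section{Airy profile in the critical window}\label{sec:airy}

We now resolve the transition at $\tau=1$. The factor $F$ moves the centre of the window, possibly by more than its width. We show that it has no other effect, by comparing \eqref{eq:ray} with a concentration problem for band-limited functions.

\subsection{The limiting profiles}

Let $\mathcal A_s$ be the operator on $L^2(0,\infty)$ with kernel $\Ai(x+y-s)$. It is injective, because the Airy transform is unitary on $L^2(\R)$ and $\mathcal A_s\varphi$ is entire. Define
\[
\Lambda^+(s):=\|\mathcal A_s\|^2,\qquad
\Lambda^-(s):=\sup_{0\ne\varphi\in C_c^\infty(0,\infty)}\frac{\int_0^\infty\bigl((s-y)\varphi^2-\varphi'^2\bigr)\,dy}{\int_0^\infty x\,(\mathcal A_s\varphi)^2\,dx}.
\]
Thus $\Lambda^+(s)$ is the largest eigenvalue of the Airy kernel of \cite{TW} on $(-s,\infty)$. The centre of the window is
\[
r_*:=\frac{(\kappa-\psi)\sqrt{\bg}-\kappa}2,\qquad
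\psi:=\frac1{2\pi}\int_1^{\bg}\frac{-\log F(t)}{t^{3/2}\sqrt{1-t/\bg}}\,dt .
\]
Under Assumption~\ref{ass:loose}, $\psi=O(n^{0.51}\log n)$ as in the proof of Lemma~\ref{lem:growth}. Hence $r_*\sim\kappa\sqrt{\bg}/2$.

\begin{theorem}[Universal profile]\label{thm:airy}
Under Assumption~\ref{ass:loose}, let $r=r_*+\frac12(s+o(1))(\kappa/2)^{1/3}\sqrt{\bg}$ with $s\in\R$ fixed. Then
\[
\frac{\vol K}{v_r^+}\longrightarrow\Lambda^+(s),\qquad\frac{v_r^-}{\vol K}\longrightarrow\Lambda^-(s).
\]
\end{theorem}

\begin{remark}[Shape of the profiles]
The lowest Dirichlet eigenvalue of $-\partial_y^2+y$ on $(0,\infty)$ is $s_1=2.338\ldots$, where $-s_1$ is the first zero of $\Ai$. So $\Lambda^-(s)$ has the sign of $s-s_1$. As $s\to-\infty$, $\Lambda^+(s)\to0$. As $s\to+\infty$ both profiles tend to $1$, as one sees by translating a fixed $\varphi$ by $s/2$.
\end{remark}

\subsection{The band-limited model}

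Let $h_0^+:=1$ and $h_0^-(x):=|x^2-1|$, and put
\begin{equation}\label{eq:beta}
\beta^\pm(c):=\sup_f\frac{\int_0^1f^2h_0^\pm x^{2\kappa-1}dx}{\int_0^\infty f^2h_0^\pm x^{2\kappa-1}dx}.
\end{equation}
The supremum is over nonzero even real entire functions of exponential type at most $c$ for which the denominator is finite. It is non-decreasing in $c$. The quantity $\beta^+$ is Slepian's concentration eigenvalue, and its limit below is a form of the known hard-to-soft edge transition \cite{BoF}.

\begin{lemma}[From Bessel to Airy]\label{lem:bessel}
If $\kappa\to\infty$ and $c=\kappa+(s+o(1))(\kappa/2)^{1/3}$, then $\beta^+(c)\to\Lambda^+(s)$ and $2-1/\beta^-(c)\to\Lambda^-(s)$.
\end{lemma}

\begin{proof}
Let $a:=\kappa-1$ and $\phi(x):=x^{\kappa-1/2}f(x)$. We use the Paley--Wiener theorem for the Hankel transform \cite{Griffith}. It states that $f$ is even and entire of type at most $c$, with $\phi\in L^2(0,\infty)$, if and only if
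\[
\phi(x)=\int_0^c\sqrt{x\xi}\,J_a(x\xi)\,u(\xi)\,d\xi\qquad\text{for some }u\in L^2(0,c).
\]
In that case $\|\phi\|=\|u\|$.

Let $\vartheta:=(2a^2)^{-1/3}$ and write $c=ae^{\vartheta s'}$, so that $s'\to s$. Substitute $x=e^{-\vartheta x'}$ and $\xi=ce^{-\vartheta y}$, and put $\varphi(y):=\sqrt{\vartheta\xi}\,u(\xi)$. The map $u\mapsto\phi|_{(0,1)}$ is then unitarily equivalent to the operator on $L^2(0,\infty)$ with kernel $k(x'+y)$, where
\[
k(v):=\vartheta ce^{-\vartheta v}J_a(ce^{-\vartheta v}).
\]
The uniform asymptotics of Bessel functions \cite[\S\S10.19(iii), 10.20]{DLMF} give $k(v)\to\Ai(v-s)$ and $|k(v)|\le C_se^{-v}$ for $v\ge0$. The operators therefore converge to $\mathcal A_s$ in Hilbert--Schmidt norm. This proves the first limit.

For the second, let
\[
D:=\frac1{2\vartheta}\int_0^1(1-x^2)\phi^2dx,\qquad Q:=\frac1{2\vartheta}\int_0^\infty(x^2-1)\phi^2dx .
\]
Then $2-1/\beta^-(c)=\sup(-Q/D)\le1$. By the same kernel estimates, $D$ converges in norm, as a quadratic form in $\varphi$, to $D_\infty:=\int x(\mathcal A_s\varphi)^2dx$. The Hankel transform turns multiplication by $x^2$ into $-\partial_\xi^2+(a^2-\frac14)\xi^{-2}$. So $Q$ is finite exactly when $u\in H_0^1(0,c)$, and then
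\[
Q=\int_0^\infty\Bigl(e^{2\vartheta(y-s')}\varphi'^2+\frac{(1-a^{-2})e^{2\vartheta(y-s')}-1}{2\vartheta}\,\varphi^2\Bigr)dy .
\]
On $C_c^\infty(0,\infty)$ this converges to $Q_\infty:=\int(\varphi'^2+(y-s)\varphi^2)\,dy$. The inequality $e^v\ge1+v$ also gives $Q\ge(1-o(1))Q_\infty-o(1)\|\varphi\|^2$, uniformly in $\varphi$.

For each real $\lambda$, the infimum of $Q+\lambda D$ on the unit sphere thus converges to that of $Q_\infty+\lambda D_\infty$. The latter is attained, because $Q_\infty$ has compact resolvent. It is strictly increasing in $\lambda$, because $\mathcal A_s$ is injective. It is therefore negative for $\lambda<\Lambda^-(s)$ and positive for $\lambda>\Lambda^-(s)$. Hence $\sup(-Q/D)\to\Lambda^-(s)$.
\end{proof}

\subsection{A gluing lemma}

Fix the scales
\[
\delta:=n^{0.3},\qquad R:=n^{0.37},\qquad Z:=n^{0.49}.
\]
Write $z=x+iy$. Let $\chi_0:\C\to[0,1]$ be smooth and radial, equal to $1$ on the unit disc and supported in $\{|z|<2\}$. Define the window
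\[
\chi(z):=\chi_0(z/R)\exp\bigl(-\delta z^2/(4R)\bigr).
\]
On the real line $0\le\chi\le1$, and $\chi\to1$ uniformly on bounded sets.

We call a function $\Psi$ on $\C$ \emph{admissible} if it is subharmonic, even in $x$ and in $y$, and Lipschitz with constant $O(n)$. The next lemma follows the construction of peak sections in complex geometry \cite{Tian}.

\begin{lemma}[Gluing]\label{lem:glue}
Let $\Psi$ be admissible. Let $f$ be even, real and holomorphic on $\{|z|<3R\}$, and suppose that
\begin{equation}\label{eq:annulus}
\log|f(z)|\le\Psi(z)-\delta|y|+O(n/R)\qquad\text{for }R\le|z|\le2R .
\end{equation}
Then, for large $n$, there is an even real entire function $\tilde f$ such that
\[
|\tilde f-\chi f|\le e^{-n^{0.66}}(1+|z|^2)\,e^{\Psi}\qquad\text{on }\C .
\]
\end{lemma}

\begin{proof}
The function $\bar\partial(\chi f)$ is supported in the annulus $R\le|z|\le2R$. There
\[
-\frac{\delta\operatorname{Re}z^2}{4R}-\delta|y|\le-\frac{\delta|z|^2}{4R}\le-\frac{\delta R}4 .
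\]
Since $\delta R=n^{0.67}$ and $n/R=n^{0.63}$, we get $|\bar\partial(\chi f)|\le e^{\Psi-\delta R/5}$. By H\"ormander's theorem \cite[Thm.~4.4.2]{Hor}, there is a solution of $\bar\partial v=\bar\partial(\chi f)$ with
\[
\int_\C|v|^2e^{-2\Psi}(1+|z|^2)^{-2}\le\int_\C|\bar\partial(\chi f)|^2e^{-2\Psi}.
\]
On the disc $\Delta$ of centre $z$ and radius $1/n$, the function $\Psi$ varies by $O(1)$. The Cauchy--Pompeiu formula gives $|v(z)|\le Cn\|v\|_{L^2(\Delta)}+C\sup_\Delta|\bar\partial v|$. Hence the entire function $\chi f-v$ satisfies the required estimate. Averaging over the symmetries $z\mapsto-z$ and $z\mapsto\bar z$ makes it even and real.
\end{proof}

\subsection{Comparison of the pencil with the model}

Put $b:=\sqrt{\bg}$, $c_0:=(2r+\kappa)/b$ and $c_r:=c_0+\psi$.

\begin{proposition}[Comparison]\label{prop:compare}
Under Assumption~\ref{ass:loose}, if $c_r/\kappa\to1$, then
\[
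\beta^\pm(c_r-2\delta)-o(1)\le\frac1{1+e_r^\pm}\le\beta^\pm(c_r+3\delta)+o(1).
\]
\end{proposition}

\begin{proof}
\emph{Step 0 (trigonometric variable).} Put $\theta:=z/b$ and $t(z):=\bg\sin^2\theta$. The polynomials of degree at most $k$ in $t$ are the even, $\pi b$-periodic entire functions that are $O(e^{2k|y|/b})$. The level $t=1$ corresponds to $x_1:=b\arcsin(1/b)$, and $1\le x_1\le1+C/\bg$.

On the real line let $U(x):=-\log F(t(x))$. This function is even, $\pi b$-periodic and non-decreasing on $[0,\pi b/2]$. For a polynomial $p$ put
\[
\Xi_p(z):=|b\sin\theta|^{2\kappa-1}\,|\cos\theta|\,h^\pm(t(z))\,|p(t(z))|^2 .
\]
By \eqref{eq:ray} and Lemma~\ref{lem:density},
\begin{equation}\label{eq:ray2}
\frac1{1+e_r^\pm}=\max_{\deg p\le r^\pm}\frac{\int_0^{x_1}\Xi_p\,dx}{\int_0^{\pi b/2}\Xi_pe^{-U}dx}.
\end{equation}
Similarly put $\Xi^0_f(z):=|z|^{2\kappa-1}h_0^\pm(z/x_1)|f(z)|^2$. By scaling \eqref{eq:beta}, the supremum of $\int_0^{x_1}\Xi_f^0/\int_0^\infty\Xi_f^0$ over functions of type at most $c$ is $\beta^\pm(cx_1)$.

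The two problems are matched through the multiplier $\mu(z):=(\sin\theta/\theta)^{\kappa-1/2}$, which is holomorphic and zero-free for $|z|<\pi b$. We have $t(x)-1=b^2\sin\frac{x-x_1}b\sin\frac{x+x_1}b$ and $R=o(Z)$, with $Z\le b$. It follows that
\begin{equation}\label{eq:match}
\Xi_p\,e^{-U}=(1+o(1))\,\Xi_f^0\quad\text{on }[0,2R],\qquad\text{when }f=\mu\cdot(p\circ t).
\end{equation}
This compares weights only, so it holds for any function in place of $p\circ t$.

\emph{Step 1 (the far field).} By Assumption~\ref{ass:loose}, $U\le2/n$ on $[-Z,Z]$. Also $U=0$ on $[-1,1]$. By Lemma~\ref{lem:decay},
\begin{equation}\label{eq:U}
U(x)\le Cn\log\frac{2+x}{\cos(x/b)}\quad\text{on }[0,\pi b/2],\qquad\text{so}\qquad
\int_{|x|\ge Z}\frac{U^j}{x^2}\,dx\le\frac{C(n\log n)^j}Z\quad(j=1,2).
\end{equation}
The identity $\sum_{k\in\mathbb Z}(x+k\pi b)^{-2}=1/t(x)$ shows that $\psi=\frac1{2\pi}\int_\R U(x)x^{-2}dx$.

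Let $P[\cdot]$ denote the Poisson integral in the upper half-plane. For real $|\xi|\ge Z$ and $|z|\le3R$,
\[
\tfrac12\bigl(|\xi-z|^{-2}+|\xi+z|^{-2}\bigr)=\xi^{-2}\bigl(1+O(R^2/Z^2)\bigr).
\]
Since $U$ is even and $\psi R^2/Z^2=O(n^{0.27}\log n)=o(\delta)$, we obtain
\begin{equation}\label{eq:PU}
\tfrac12P[U](z)\le(\psi+o(\delta))\,y+1\qquad(|z|\le3R,\ y>0).
\end{equation}

We also need a smooth minorant of $U$. Let $H:=n^{1.24}$, $L:=n^{0.25}$ and $U_H:=\min(U,H)$. Let $\tilde U$ be the convolution of $x\mapsto\inf_{[x-L,x+L]}U_H$ with a standard even mollifier supported in $[-L,L]$. Then $\tilde U$ is even and periodic, $0\le\tilde U\le U_H$, and $|\nabla P[\tilde U]|\le CH/L=o(n)$.

Little is lost in this smoothing. First, $U-U_H\le U^2/H$. Second, $\tilde U(x)\ge U_H(\max(x-2L,0))$ on $[0,\pi b/2]$. So for $Z\le X\le\pi b/2$,
\[
\int_0^X(U_H-\tilde U)\,dx\le\int_{X-2L}^XU\,dx\le CLn\log X .
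\]
Sum this over dyadic $X$, use periodicity beyond $\pi b/2$, and apply \eqref{eq:U}. The result is
\[
\int_{|x|\ge Z}\frac{U-\tilde U}{x^2}\,dx\le C\,\frac{n^2\log^2n}{HZ}+C\,\frac{Ln\log n}{Z^2}=O(n^{0.27}\log^2n)=o(\delta).
\]
The argument that gave \eqref{eq:PU} now gives
\begin{equation}\label{eq:PUt}
\tfrac12P[\tilde U](z)\ge(\psi-o(\delta))\,y\qquad(|z|\le3R,\ y>0).
\end{equation}

\emph{Step 2 (from polynomials to the model).} Let $p$ be optimal in \eqref{eq:ray2}, normalized so that the denominator is $1$. The function $\log\Xi_p-2c_0y$ is subharmonic and bounded above in the upper half-plane, so it lies below its Poisson integral. By Jensen's inequality and \eqref{eq:PU}, for $|z|\le3R$ and $y>0$,
\[
\log\Xi_p\le2c_0y+P[U]+\log P[\Xi_pe^{-U}]\le2(c_r+o(\delta))\,y+\log(C+C/y).
\]
The same bound holds below the real axis, with $|y|$ in place of $y$. Averaging over discs of radius $1/n$ replaces the last term by $O(\log n)$. On the annulus $R\le|z|\le2R$ we have $|\cos\theta|\,h^\pm\ge1/2$. There, $f:=\mu\cdot(p\circ t)$ therefore satisfies
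\[
\log|f|\le(c_r+o(\delta))|y|-\kappa\log|z|+O(\log n).
\]
Define
\[
\Psi(z):=(c_r+2\delta)\,y-(\kappa+5)\log|z+2i|\qquad(y\ge0),
\]
and extend it evenly in $y$. It is harmonic off the real axis, and its upward derivative on that axis is at least $c_r-(\kappa+5)/2>0$. So $\Psi$ is admissible, and \eqref{eq:annulus} holds.

Lemma~\ref{lem:glue} gives a function $\tilde f$ of type at most $c_r+2\delta$ with $\int_0^\infty\Xi^0_{\tilde f-\chi f}\,dx=o(1)$. By \eqref{eq:match} and the triangle inequality,
\[
\int_0^\infty\Xi^0_{\tilde f}\,dx\le1+o(1),\qquad\int_0^{x_1}\Xi^0_{\tilde f}\,dx\ge\frac1{1+e_r^\pm}-o(1).
\]
Since $(c_r+2\delta)x_1\le c_r+3\delta$, this proves the right-hand inequality.

\emph{Step 3 (from the model to polynomials).} Take $f_0$ of type at most $c_r-2\delta$ with
\[
\int_0^\infty\Xi^0_{f_0}\,dx=1,\qquad\int_0^{x_1}\Xi^0_{f_0}\,dx\ge\beta^\pm(c_r-2\delta)-\frac1n .
\]
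This function is square integrable, hence bounded, on $\R$. So $\log\Xi^0_{f_0}-2(c_r-2\delta)y$ lies below its Poisson integral. The argument of Step~2, with $U=0$, shows that $f:=f_0/\mu$ satisfies
\[
\log|f|\le(c_r-2\delta)|y|-(\kappa-\tfrac12)\log|b\sin\theta|+O(\log n)\qquad(R\le|z|\le2R).
\]
This time define, for $y\ge0$,
\[
\Psi(z):=(c_0-1)\,y+\tfrac12P[\tilde U](z)-(\kappa-\tfrac12)\log\Bigl|b\sin\frac{z+2i}b\Bigr|-5\log|z+2i|,
\]
and extend it evenly in $y$. Its upward derivative on the real axis is at least
\[
c_0-\frac\kappa b\coth\frac2b-o(n)=\frac\kappa2-o(n)>0,
\]
so $\Psi$ is admissible. Condition \eqref{eq:annulus} follows from \eqref{eq:PUt}.

Let $\tilde f$ be given by Lemma~\ref{lem:glue}. Thanks to the last term of $\Psi$, the series $\sum_{k\in\mathbb Z}\tilde f(z+k\pi b)$ converges locally uniformly. Its sum is even, real, entire and $\pi b$-periodic. It grows in $|y|$ at an exponential rate at most
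\[
c_0-1-\frac{\kappa-1/2}b\le\frac{2(r-1)}b .
\]
It therefore equals $p\circ t$ for a polynomial $p$ of degree at most $r-1$.

The other translates of $\chi$ vanish on $[0,\pi b/2]$. On that interval $\tilde U\le U$ and $|\sin\theta|\le|\sin(\theta+2i/b)|$, so
\[
|b\sin\theta|^{\kappa-1/2}e^{-U/2}\,|p\circ t-\chi f|\le Ce^{-n^{0.66}}.
\]
Since $h^\pm\le\bg\le e^{\sqrt n}$, this error is negligible in both integrals of \eqref{eq:ray2}. By \eqref{eq:match}, the denominator for $p$ is at most $1+o(1)$, and the numerator is at least $\beta^\pm(c_r-2\delta)-o(1)$. This proves the left-hand inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:airy}]
The choice of $r$ means that $c_r=\kappa+(s+o(1))(\kappa/2)^{1/3}$. Since $\delta=o(\kappa^{1/3})$, Lemma~\ref{lem:bessel} gives the same positive limit for both sides of Proposition~\ref{prop:compare}. It remains to note that $\vol K/v_r^+=1/(1+e_r^+)$ and $v_r^-/\vol K=2-(1+e_r^-)$.
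\end{proof}

\section{An earlier bracket from the same moments}

The cutoff comes late because \gevp\ must concentrate a polynomial on $[0,1]$. For a convex form, the power law holds almost exactly on an interval about $n/\log n$ times longer. We use this by changing the reference matrices.

For $T>0$, the moment matrix of $\kappa t^{\kappa-1}dt$ on $[0,T]$ is
\[
M_r[T]:=\Bigl(\frac{\kappa\,T^{\kappa+i+j}}{\kappa+i+j}\Bigr)_{0\le i,j\le r}.
\]
Given a tolerance $\varepsilon\in(0,\frac12)$ and an order $r$, the algorithm is:
\begin{description}
\item[$(i)$] form $M_r(\nu)$ from $y_0,\dots,y_{2r}$, and set $T:=2^{2-d}\kappa/\log(2n/\varepsilon)$;
\item[$(ii)$] return the two bounds
\[
\underline v_r:=2^n\lambda_{\max}\bigl(M_r(\nu),M_r[\bg]\bigr),\qquad
\overline v_r:=\frac{2^n}{1-\varepsilon}\,\lambda_{\min}\bigl(M_r(\nu),M_r[T]\bigr).
\]
\end{description}

\begin{theorem}[Earlier bracket]\label{thm:new}
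For every quasi-homogeneous $g$ and every $r$, we have $0<\underline v_r\le\vol K$. If $g$ is a convex form of degree $d$ and $T\ge2$, then also $\vol K\le\overline v_r$. If moreover $\tau_r\sqrt T\ge1$, then
\[
\frac{\overline v_r}{\underline v_r}\le\Bigl(\frac{1+\eta}{1-\varepsilon}\Bigr)^2,\qquad
\eta:=55\,\kappa(\kappa+1)\,\bg\,(2r+\kappa)^4\,e^{\kappa\Phi(\tau_r\sqrt T)}.
\]
In particular, if $\log\bg\le\sqrt n$ and $n$ is large, this ratio is $1+O(\varepsilon)$ at the order
\[
r=\Bigl\lceil2^{d/2-1}\sqrt{\kappa\,\bg\log(2n/\varepsilon)}\,\Bigr\rceil .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:density},
\[
\frac{\underline v_r}{\vol K}=\max_{\deg p\le r}\frac{\int_0^{\bg}p^2t^{\kappa-1}F\,dt}{\int_0^{\bg}p^2t^{\kappa-1}dt},\qquad
\frac{(1-\varepsilon)\,\overline v_r}{\vol K}=\min_{\deg p\le r}\frac{\int_0^{\bg}p^2t^{\kappa-1}F\,dt}{\int_0^Tp^2t^{\kappa-1}dt}.
\]
We always have $F\le1$. For a convex form, Proposition~\ref{prop:convex} gives $F\ge1-\varepsilon$ on $[0,T]$. This proves both bounds.

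The same proposition gives $\bg/T\ge2$. Apply Lemma~\ref{lem:test} with $\bg/T$ in place of $\bg$, as in Theorem~\ref{thm:upper}, and rescale the variable by $T$. We obtain a polynomial with $\int_T^{\bg}p^2t^{\kappa-1}dt\le\eta\int_0^Tp^2t^{\kappa-1}dt$. For this polynomial, the first quotient is at least $(1-\varepsilon)/(1+\eta)$ and the second is at most $1+\eta$.

At the stated order, $\tau_r\sqrt T\ge2$. Since $\Phi(2)<-1.06$, we have $\eta\le e^{-\kappa}$ for large $n$. Finally, $T\ge2$ implies $e^{-\kappa}\le\varepsilon$.
\end{proof}

\begin{remark}[Cost]
The pencils have the same size and Hankel structure as the upper pencil of \gevp. The theorem remains true with $\bg$ replaced throughout by an upper estimate. Suppose that $\bg=O(n)$ and $\varepsilon$ is fixed. For a dense form, the number of monomials of $g^{2r}$ then drops from $n^{(1/2+o(1))n}$ to at most $(C\log n)^{n/2}$. This is still superexponential, so the method remains suited to forms whose moments are cheap.
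\end{remark}

\paragraph{Running example}
For the Euclidean ball, the new bracket has relative width $O(\varepsilon)$ at $r\approx n\sqrt{\frac12\log(2n/\varepsilon)}$. For fixed $\varepsilon$ and large $n$, the \gevp\ lower bound is still negative at that order, and its upper bound exceeds the volume by more than any fixed exponential factor.

\section{Conclusion and outlook}

For convex forms in high dimension, the \gevp\ bracket is governed by three numbers. The exponent $\kappa$ and the maximum $\bg$ fix the cutoff and the error exponents on both sides of it. The logarithmic integral $\psi$ places the critical window, and nothing else about $g$ is visible inside it. The concentration of the exit level, which causes this universality, also gives a bracket that closes much earlier.

Two questions remain open. The first concerns non-convex polynomials that violate Assumption~\ref{ass:loose}. Theorem~\ref{thm:upper} still applies to them, but we have no matching lower bound, and the cutoff should depend on the whole function $F$. The second concerns nonlinear methods. The competitor in Proposition~\ref{prop:barrier} is not a polynomial, and we do not know how many moments determine the volume of a convex form of degree $d$ to within a factor $2$.

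\end{document}
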